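\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\w}{\mathbf{w}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{The Value of a Curriculum When Learning Is Costly:\\ A Threshold at Quadratic Effort in Linear and Diagonal Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent with several things to learn must choose how hard to work and what to work on. We determine how much the second choice can be worth. The agent follows gradient flow on nonnegative task losses with common weights and sets one learning rate per task. It pays its cumulative loss plus an effort cost that grows as a power $a>1$ of these rates. The value of a curriculum is the factor by which the best time-varying allocation beats the best fixed mixture of tasks, run at an optimal speed. Let $\Lambda$ be the factor by which that mixture beats not learning at all. For any fixed number $n\ge2$ of tasks, we find the largest possible value up to constants. Among diagonal networks with squared error, a class that contains linear networks and deep non-convex ones, it is bounded if $a>2$, of order $\sqrt{\log\Lambda}$ if $a=2$, and of order $\Lambda^{1/a-1/2}$ if $a<2$. Linear networks attain these rates. Among convex losses it is of order $\Lambda^{1/a}$. With squared error but no diagonal structure it is unbounded, even when $\Lambda$ is bounded. The upper bounds hold for every dimension, horizon and discount factor, and are met by a rule that interleaves all tasks and reads only the current total loss. The lower bounds come from training two tasks in blocks and then together.
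\end{abstract}

A student of two related languages can practise both every day, or give a month to one before starting the other. Lessons in one language change what is known of the other, so the two plans can end differently even when they take the same number of hours. Finding the best plan requires a detailed model of one's own learning. Before building such a model, it is worth knowing how much any plan could save.

The evidence on this question is mixed. People can benefit from blocked training on tasks where standard networks need interleaving \citep{flesch}. In machine learning, curricula sometimes speed up training \citep{bengio}, but often do little better than a random order \citep{wu}. Theory has explained particular orderings in particular models, including easy-first training with convex losses \citep{weinshall} and in teacher--student networks \citep{saglietti}. Optimal allocation has also been studied for items with separate learning curves \citep{son,rao}.

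When tasks interact, choosing a curriculum is a nonlinear control problem, and it is usually solved numerically \citep{carrasco,mori,mignacco}. \citet{gu} derive a necessary condition for the data weights that minimize the area under a loss curve. \citet{zhang} compare static reweighting with an idealized oracle that acts directly on spectral modes. The work closest to ours is that of \citet{njaradi}, who charge the agent for the effort of learning. For a single task, a quadratic cost $\beta\mu^2$ and no discounting, they show that the optimal learning rate is $\mu=\sqrt{(P(T)-P(t))/\beta}$, where $P$ is performance and $T$ is the horizon. They leave open the case of several concurrent tasks, in which the agent also chooses what to learn.

Here we measure the distance between these two problems. We compare all curricula, including those designed with full knowledge of the future, with agents that control only their overall speed (Section~\ref{sec:framework}). We bound the advantage of a curriculum for diagonal networks with squared error and for convex losses (Section~\ref{sec:upper}). For a fixed number of tasks these bounds are attained up to constants, and no bound of this kind holds for general networks (Section~\ref{sec:lower}). In diagonal networks, the quadratic cost used by \citet{njaradi} turns out to be the exact point at which the advantage stops being bounded (Section~\ref{sec:why}). We then give a version of the convex bound for noisy, discrete updates with capped step sizes (Section~\ref{sec:sgd}). All proofs are in the Methods (Section~\ref{sec:methods}).

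\section{Sharing Learning Effort Between Tasks}\label{sec:framework}

An agent with weights $\w\in\mathbb R^N$ faces $n$ tasks. Their losses $L_i(\w)$ are nonnegative and have locally Lipschitz gradients. The total loss is $L=\sum_iL_i$, and its initial value is $L_0>0$. The agent gives each task a learning rate $\mu_i(t)\ge0$, and the weights follow
\begin{equation}\label{eq:flow}
\frac{d\w}{dt}=-\sum_{i=1}^n\mu_i(t)\nabla L_i(\w).
\end{equation}
A \emph{curriculum} is any bounded measurable $\bmu=(\mu_1,\dots,\mu_n)$ for which Eq.~\eqref{eq:flow} has a solution on $[0,T]$. Its cost is
\begin{equation}\label{eq:cost}
J(\bmu)=\int_0^T\gamma^t\Big(L(\w(t))+\beta\|\bmu(t)\|_p^{a}\Big)\,dt,
\end{equation}
with $\beta>0$ and discount factor $\gamma\in(0,1]$. For $n=1$ and $a=2$, minimizing $J$ is the problem of \citet{njaradi} with $P=-L$.

The exponent $a\in(1,\infty]$ sets how steeply effort grows. We take $a=\infty$ to mean a hard limit: effort is free, $\|\bmu\|_p\le1$, and $1/a=0$. The index $p\in[1,\infty]$ sets how tasks compete for effort. With $p=1$ their rates add up. With $p=\infty$ the agent pays for one global gain and can turn individual tasks down for free.

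A \emph{fixed mixture} is a curriculum $\bmu(t)=\nu(t)\mathbf g$ with constant proportions $\mathbf g$ and an arbitrary speed $\nu(t)$. Write $J_{\rm opt}$ for the infimum of $J$ over curricula, $J_{\rm fix}$ for the infimum over fixed mixtures, and $J_0=J(\mathbf 0)$ for the cost of not learning. We study the ratios
\begin{equation}
G=\frac{J_{\rm fix}}{J_{\rm opt}},\qquad \Lambda=\frac{J_0}{J_{\rm fix}},
\end{equation}
both of which are at least one. We call $G$ the \emph{value of a curriculum}. The ratio $\Lambda$ measures what learning achieves without one, and it can be found without solving the full control problem.

Two classes of learner will be used. In the \emph{convex} class every $L_i$ is convex, as for a linear readout trained with cross-entropy. In the class of \emph{diagonal networks with squared error},
\begin{equation}\label{eq:diag}
L_i(\w)=\tfrac12\|\y_i-X_i\bt(\w)\|^2,\qquad \theta_j=\theta_j(\w^{(j)}).
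\end{equation}
Here the data $X_i,\y_i$ are arbitrary, and each effective weight $\theta_j$ is any twice continuously differentiable function of its own group $\w^{(j)}$ of weights. The groups are disjoint, but all tasks use the same $\bt$, so they can help or hinder each other. Taking $\bt=\w$ gives linear networks and regression on fixed features. Taking $\theta_j=\prod_lw_{lj}$ gives deep diagonal networks, whose losses are non-convex and whose learning curves can have long plateaus \citep{woodworth,pesme}.

\section{Results}

Table~\ref{tab:main} collects the main results. We first state the upper bounds, then the constructions that match them, and then explain where the exponents come from.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
 & $1<a<2$ & $a=2$ & $2<a<\infty$ & $a=\infty$\\
\midrule
Diagonal networks, squared error & $\Lambda^{1/a-1/2}$ & $\sqrt{1+\log\Lambda}$ & $1$ & $1$\\
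Convex losses & $\Lambda^{1/a}$ & $\Lambda^{1/2}$ & $\Lambda^{1/a}$ & $1$\\
General networks, squared error & $\infty$ & $\infty$ & $\infty$ & $\infty$\\
\bottomrule
\end{tabular}
\caption{\textbf{The largest value of a curriculum.} Each entry is the order of $\sup G$ over problems with $J_0/J_{\rm fix}\le\Lambda$, for large $\Lambda$ and fixed $a$ and $n\ge2$. The entries in the first two rows define the function $\Gamma(\Lambda)$ for all $\Lambda\ge1$.}
\label{tab:main}
\end{table}

\subsection{A limit on the value of any curriculum}\label{sec:upper}

Consider an agent that treats all tasks alike and spends effort at the same rate as it incurs loss:
\begin{equation}\label{eq:rule}
\mu_i(t)=n^{-1/p}\big(L(\w(t))/\beta\big)^{1/a}\qquad\text{for every }i.
\end{equation}
For $n=1$ and $a=2$, this is the law of \citet{njaradi} with the final loss set to zero. Balancing the two running costs is also a standard device in processor speed scaling \citep{albers,bansal}. The rule uses no forecast, and it does not depend on $T$ or $\gamma$. Let $J_{\rm rule}$ be its cost.

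\begin{theorem}\label{thm:upper}
For each $a\in(1,\infty]$ there is a constant $C_a$, depending only on $a$, with the following property. For every diagonal network with squared error, and for every family of nonnegative convex losses,
\begin{equation}
J_{\rm fix}\le J_{\rm rule}\le C_a\,n^{1/p}\,\Gamma(\Lambda)\,J_{\rm opt},
\end{equation}
where $\Gamma$ is the corresponding entry of Table~\ref{tab:main}. In particular, $G\le C_an^{1/p}\Gamma(\Lambda)$.
\end{theorem}

The dimension, depth, conditioning, initial weights, horizon and discount enter this bound only through $\Lambda$. For diagonal networks with $a>2$, they do not enter at all. When $p=\infty$ the number of tasks also drops out, so each training example may be its own task. In that case, a teacher who knows the whole future and sets a separate learning rate for every example improves on Eq.~\eqref{eq:rule} by at most a constant factor.

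\subsection{Blocked training attains the limit}\label{sec:lower}

The growth in Table~\ref{tab:main} is produced by a simple kind of curriculum: train task 1, then task 2, then both at equal rates. In all of our examples the tasks have a common zero-loss solution, so the gain does not come from a conflict between their targets.

\begin{theorem}\label{thm:lower}
For each $a\in(1,\infty]$ there are constants $c_a>0$ and $\Lambda_a$ with the following property. For all $n\ge2$, $p\in[1,\infty]$ and $\bar\Lambda\ge\Lambda_a$, there are problems with $\beta=\gamma=1$, a finite horizon and $\Lambda\le\bar\Lambda$ of each of these kinds.
\begin{enumerate}
\item[(i)] A linear network with squared error and $G\ge c_a\Gamma(\bar\Lambda)$, with $\Gamma$ from the first row of Table~\ref{tab:main}.
\item[(ii)] Convex losses with $G\ge c_a\,n^{1/p}\,\bar\Lambda^{1/a}$.
\item[(iii)] A network with four weights, squared error and outputs quadratic in the weights, for which $G$ is as large as we like.
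\end{enumerate}
\end{theorem}

Theorem~\ref{thm:upper} is therefore sharp in $\Lambda$ for both classes. For convex losses it is sharp in $n$ and $\Lambda$ jointly. The comparison is with every fixed mixture, including one whose proportions and speed are tuned to the problem.

\subsection{Why quadratic effort is the threshold}\label{sec:why}

We give an informal account here and make it precise in the Methods. Call $\int\|\bmu\|_p\,dt$ the amount of \emph{practice}. Slow practice accumulates loss and fast practice takes effort. At the best speed, one unit of practice at loss $L$ costs about $L^{1-1/a}$.

Now take a linear network with a fast mode and a slow mode of rate $\lambda\ll1$. While the fast error lasts, training on one task alone pushes the slow weight as a side effect. A well-timed block can remove a slow residual of size about $\lambda$ in this way, at a cost of order one. A mixture that misses this chance is left with loss $\lambda^2$ and needs $1/\lambda$ units of practice to clear it. It pays
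\begin{equation}
\lambda^{-1}\,(\lambda^2)^{1-1/a}=\lambda^{1-2/a}.
\end{equation}
As $\lambda\to0$, this vanishes for $a>2$ and diverges for $a<2$. At $a=2$ all timescales cost the same. One block can then serve $m$ slow modes at once, each with amplitude $1/\sqrt m$. A mixture clears them in succession and pays $m/\sqrt m=\sqrt m$. There is room for about $\log\Lambda$ distinct timescales, which gives $\sqrt{\log\Lambda}$.

With a general convex loss, a block can move the slow weight by a constant amount. The loss at stake is then $\lambda$, and the mixture pays $\lambda^{-1/a}$.

\subsection{Noisy and discrete updates}\label{sec:sgd}

For convex losses and a hard limit on each rate, the conclusion survives without gradient flow. The next statement holds for every sequence of losses, and hence for every realization of minibatch noise.

\begin{proposition}\label{prop:sgd}
At steps $t=1,\dots,T$, let the task losses $f_{t,i}$ be nonnegative, differentiable and convex, and let $f_t=\sum_if_{t,i}$ have an $H$-Lipschitz gradient. Fix $0<\delta\le1/(16H)$ and any rates $\mu_{t,i}\in[0,\delta]$. From a common starting point, run
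\[
\w_{t+1}=\w_t-\sum_i\mu_{t,i}\nabla f_{t,i}(\w_t),\qquad \uu_{t+1}=\uu_t-2\delta\nabla f_t(\uu_t).
\]
Then $\sum_tf_t(\uu_t)\le\frac{17}{4}\sum_tf_t(\w_t)$.
\end{proposition}

Plain stochastic gradient descent, given twice the step size, thus has cumulative loss within a constant factor of any selection from the same data stream, even one made in hindsight.

\section{Discussion}

\subsection*{Effort costs and the need to plan}
With one task, the form of the effort cost changes the optimal speed. With several, it also decides whether planning the order of study can matter much. A linear learner with a few tasks and steeply rising effort costs loses a bounded factor by regulating a single scalar. If its effort costs are closer to linear, the same policy can lose a polynomial factor. The curvature of the effort cost is therefore a substantive assumption in normative models of study allocation.

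\subsection*{Plateaus and shared weights}
One might expect curricula to be most useful when learning has long plateaus. Deep diagonal networks have such plateaus, yet they obey the same upper bound as linear ones. The reason is that their outputs are a monotone function of the accumulated error signals. The example in Theorem~\ref{thm:lower}(iii) departs from Eq.~\eqref{eq:diag} only by letting a weight $z$ drive two effective weights, $z$ and $z^2$. This is enough for the order of training to decide whether the tasks are ever learned.

\subsection*{Relation to earlier mathematics}
The proofs build on known tools. The description of diagonal networks by a convex potential comes from work on mirror flows \citep{woodworth,li}. The energy estimate and the contraction argument for convex gradient flows are classical \citep{brezis}. Running one flow faster than its competitor is borrowed from online scheduling \citep{kalyan}, and the integration over levels for $a>2$ follows the Marcinkiewicz argument \citep{bergh}. \citet{gupta} showed that the worst-case path length of gradient flow on quadratics, relative to the distance travelled, grows as the square root of the log condition number. Our case $a=2$ rests on the same phenomenon in the space of accumulated errors. To our knowledge, the comparison with all curricula under an effort cost, the threshold in $a$ and the matching examples are new.

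\subsection*{Scope and limitations}
The theorems describe the largest value of a curriculum within a class. They do not compute the optimal curriculum for a given problem, and typical problems may offer much less than our examples. In the first row of Table~\ref{tab:main}, we have not determined the sharp dependence on $n$ when $p<\infty$. The loss that is scored is also the loss that is trained, so effects on a separate test loss are not covered. Costs are measured from zero loss, so a large irreducible loss brings all ratios close to one. Finally, fully connected deep networks lie outside both classes of Theorem~\ref{thm:upper}.

\subsection*{Closing remarks}
For a small number of tasks, scalar control of learning speed is close to a full solution in diagonal networks with squared error and at least quadratic effort. Much larger gains from a curriculum require a gentler effort cost, a different loss, or a different way of sharing weights. Each of these changes is sufficient on its own in some problems.

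\section{Methods}\label{sec:methods}

Throughout, $q=1-1/a$ and $\bar\mu=\max_i\mu_i$, and $L(t)$ means $L(\w(t))$. Unmarked norms are Euclidean. Constants $C,c>0$ depend only on $a$ and may change from line to line.

\subsection{From learning curves to costs}\label{sec:reduce}

A weighted geometric mean of two nonnegative numbers is at most their sum, so
\begin{equation}\label{eq:price}
L+\beta\|\bmu\|_p^a\ \ge\ \beta^{1/a}\|\bmu\|_pL^q\ \ge\ \beta^{1/a}\bar\mu L^q.
\end{equation}
For $a=\infty$ the left side is just $L$, and the inequality follows from $\|\bmu\|_p\le1$. Halving the initial loss takes a positive amount of practice, so Eq.~\eqref{eq:price} also shows that $J_{\rm opt}>0$.

Let $\uu(\sigma)$ solve $\uu'=-\nabla L(\uu)$ from the initial weights, and let $\ell(\sigma)=L(\uu(\sigma))$ be the \emph{interleaved learning curve}. The solution exists for all $\sigma\ge0$ because $\int\|\uu'\|^2d\sigma\le L_0$. The curve $\ell$ is nonincreasing. It stays positive, because zeros of $L$ are equilibria and cannot be reached in finite time. The central step is to bound this curve using the losses of an arbitrary curriculum.

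\begin{lemma}\label{lem:key}
Take a problem in either class of Theorem~\ref{thm:upper}, and let $0<h<L_0$. If a curriculum has $L(t)\le h/4$ at some $t\le\tau$, then
\begin{equation}
I(h):=\int_0^\infty\ell^q\,\one[\ell>h]\,d\sigma\ \le\ C\,\Gamma(L_0/h)\int_0^\tau\bar\mu L^q\,dt.
\end{equation}
\end{lemma}

We prove the lemma in the next two sections, and first deduce the theorem from it.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $J^\tau$ for the undiscounted cost up to time $\tau\in(0,T]$. Under Eq.~\eqref{eq:rule} the weights are $\uu(\sigma(t))$, where $\dot\sigma=n^{-1/p}(\ell/\beta)^{1/a}$, and the running cost is at most $2\ell$. Splitting time according to whether $\ell>h$ gives, for every $h>0$,
\[
J^\tau_{\rm rule}\le2\tau h+2n^{1/p}\beta^{1/a}I(h).
\]
Given a curriculum $\bmu$, choose $h=\max\{L_0/(4\Lambda),\,4J^\tau(\bmu)/\tau\}$. The average loss of the curriculum on $[0,\tau]$ is at most $h/4$. So either Lemma~\ref{lem:key} applies, or $h\ge L_0$ and $I(h)=0$. Each function $\Gamma$ is nondecreasing, is at least one, and satisfies $\Gamma(4\Lambda)\le4\Gamma(\Lambda)$. With Eq.~\eqref{eq:price}, we obtain
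\[
J^\tau_{\rm rule}\le\frac{\tau L_0}{2\Lambda}+Cn^{1/p}\Gamma(\Lambda)J^\tau(\bmu).
\]
Average this over a random $\tau\in(0,T]$ with $\Pr(\tau\ge t)=\gamma^t$ for $t\le T$. The result is
\[
J_{\rm rule}\le\frac{J_0}{2\Lambda}+Cn^{1/p}\Gamma(\Lambda)J(\bmu).
\]
The rule is a fixed mixture, so $J_0/\Lambda=J_{\rm fix}\le J_{\rm rule}$. Move the first term to the left and take the infimum over $\bmu$.
\end{proof}

\subsection{Comparing learning curves in diagonal networks}

\paragraph{Accumulated errors.} Stack the data into $X$ and $\y$, and put $\rr=\y-X\bt$. Let $M(t)$ be the diagonal matrix with entry $\mu_i(t)$ on the rows of task $i$. Define
\[
\ba(t)=\int_0^tM\rr\,dt',\qquad \zeta_j=(X^\top\ba)_j.
\]
Equation~\eqref{eq:flow} becomes $\dot\w^{(j)}=\dot\zeta_j\nabla\theta_j(\w^{(j)})$. Let $\mathbf c_j$ be the maximal solution of $\mathbf c_j'=\nabla\theta_j(\mathbf c_j)$ with $\mathbf c_j(0)=\w^{(j)}(0)$, defined on an open interval $U_j$. By uniqueness, $\w^{(j)}(t)=\mathbf c_j(\zeta_j(t))$ as long as $\zeta_j(t)\in U_j$. The curve $\mathbf c_j$ is unbounded near any finite endpoint of $U_j$, so $\zeta_j(t)$ stays in $U_j$ while $\w(t)$ exists.

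The function $\theta_j\circ\mathbf c_j$ has derivative $\|\nabla\theta_j\|^2\ge0$, so it has a convex antiderivative $\Phi_j$. On the open convex set where all $\zeta_j\in U_j$, the function
\[
F(\ba)=\sum_j\Phi_j\big((X^\top\ba)_j\big)-\y^\top\ba
\]
is therefore convex. It does not depend on the curriculum, and every curriculum satisfies
\begin{equation}\label{eq:dual}
\rr(t)=-\nabla F(\ba(t)).
\end{equation}

\paragraph{An energy estimate.} Let $\bb(\sigma)$ be the accumulated error along $\uu(\sigma)$, so that $\bb'=-\nabla F(\bb)$ and $\bb(0)=0$. Put $\rho=\|\nabla F(\bb)\|=\sqrt{2\ell}$. For the curriculum, put $R=\|\rr\|=\sqrt{2L}$ and $R_0=R(0)$. Fix a time $t$, write $\ba=\ba(t)$, and consider
\[
E(\sigma)=\sigma\big(F(\bb)-F(\ba)\big)+\tfrac12\|\bb-\ba\|^2.
\]
Convexity gives both
\[
E'=F(\bb)-F(\ba)+\nabla F(\bb)^\top(\ba-\bb)-\sigma\rho^2\le-\sigma\rho^2
\]
and
\[
E\ge-\sigma R(t)\|\bb-\ba\|+\tfrac12\|\bb-\ba\|^2\ge-\tfrac12\sigma^2R(t)^2.
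\]
Hence, for every $S>0$,
\begin{equation}\label{eq:energy}
\int_0^S\sigma\big(\rho(\sigma)^2-R(t)^2\big)\,d\sigma\le\tfrac12\|\ba(t)\|^2.
\end{equation}

Let $\eps_0=\sqrt{2h}$. For $\eps\ge\eps_0$, let $t_\eps$ be the first time at which $R\le\eps/2$. By hypothesis, $t_\eps\le\tau$. Define
\begin{equation}\label{eq:A}
A(\eps)=2\|\ba(t_\eps)\|\le2\int_0^\tau\bar\mu R\,\one[R>\eps/2]\,dt.
\end{equation}
The set $\{\rho>\eps\}$ is an interval $[0,S(\eps))$, and on it $R(t_\eps)^2\le\rho^2/4$. Equation~\eqref{eq:energy} then bounds $\int_0^{S(\eps)}\sigma\rho^2d\sigma$ by $A(\eps)^2/6$. Since $\rho$ is nonincreasing, it follows that
\begin{equation}\label{eq:three}
\int_0^{S(\eps)}\sigma\rho^2\,d\sigma\le A(\eps)^2,\qquad \sigma\rho(\sigma)\le A(\eps)\ \text{ for }\sigma<S(\eps),\qquad S(\eps)\le\frac{A(\eps)}{\eps}.
\end{equation}
Put $\omega=2q=2-2/a$. To prove Lemma~\ref{lem:key}, we must bound $K=\int_0^{S(\eps_0)}\rho^\omega d\sigma$ by $C\,\Gamma(R_0^2/\eps_0^2)\int_0^\tau\bar\mu R^\omega dt$. Write $A=A(\eps_0)$. We may assume $A>0$, since otherwise $K=0$.

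\paragraph{The case $a>2$.} Here $1<\omega\le2$. Integrating over levels and using Eqs.~\eqref{eq:A} and \eqref{eq:three},
\begin{align*}
K&=\eps_0^\omega S(\eps_0)+\int_{\eps_0}^\infty\omega\eps^{\omega-1}S(\eps)\,d\eps\\
&\le2\int_0^\tau\bar\mu R\,\one[2R>\eps_0]\Big(\eps_0^{\omega-1}+\int_{\eps_0}^{2R}\omega\eps^{\omega-2}d\eps\Big)dt
\ \le\ \frac{8}{\omega-1}\int_0^\tau\bar\mu R^\omega\,dt.
\end{align*}

\paragraph{The case $a=2$.} Here $\omega=1$. The range $\sigma\le A/R_0$ contributes at most $A$ to $K$. The rest lies in $[A/R_0,A/\eps_0]$. There we write $\rho=(\sqrt\sigma\rho)/\sqrt\sigma$ and apply the Cauchy--Schwarz inequality with the first bound in Eq.~\eqref{eq:three}. This gives
\[
K\le A\Big(1+\sqrt{\log(R_0/\eps_0)}\Big),
\]
and Eq.~\eqref{eq:A} completes the case.

\paragraph{The case $a<2$.} Here $0<\omega<1$, and Eq.~\eqref{eq:three} gives
\begin{equation}\label{eq:sub}
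K\le\int_0^{A/\eps_0}(A/\sigma)^\omega d\sigma=\frac{A\,\eps_0^{\omega-1}}{1-\omega}.
\end{equation}
A curriculum may raise the loss above $L_0$, so we need a better bound on $A$ than Eq.~\eqref{eq:A}. In this paragraph, time integrals run over $[0,t_{\eps_0}]$. Let $V=\int\|M\rr\|\,dt$. By Eq.~\eqref{eq:dual} and convexity,
\[
\int\rr^\top M\rr\,dt=F(0)-F(\ba(t_{\eps_0}))\le R_0\|\ba(t_{\eps_0})\|\le R_0V.
\]
When $R\le R_0$, we use $\|M\rr\|\le\bar\mu R$. When $R>R_0$, we use
\[
\|M\rr\|\le\sqrt{\bar\mu\,\rr^\top M\rr}\le\frac{\bar\mu R_0}{2}+\frac{\rr^\top M\rr}{2R_0}.
\]
Together these give $V\le\int\bar\mu\min(R,R_0)\,dt+V/2$. Therefore $A\le2V\le4R_0^{1-\omega}\int\bar\mu R^\omega dt$. Substituting in Eq.~\eqref{eq:sub} produces the factor $(R_0/\eps_0)^{1-\omega}=(L_0/h)^{1/a-1/2}$. This proves Lemma~\ref{lem:key} for diagonal networks. \qed

\subsection{Comparing learning curves for convex losses}

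We run the interleaved flow alongside the curriculum, with the clock $\sigma(0)=0$, $\dot\sigma=2\bar\mu\,\one[L(t)\le L_0]$. Convexity and nonnegativity of the losses give
\begin{align*}
\frac{d}{dt}\tfrac12\|\uu-\w\|^2&=\dot\sigma\,\nabla L(\uu)^\top(\w-\uu)+\sum_i\mu_i\nabla L_i(\w)^\top(\uu-\w)\\
&\le\dot\sigma\,(L(t)-\ell)+\bar\mu\ell\\
&\le2\bar\mu\min(L(t),L_0)-\tfrac12\dot\sigma\ell.
\end{align*}
The last step uses $\bar\mu=\dot\sigma/2$ when the clock runs, and $\ell\le L_0$ when it is paused. Let $t_*\le\tau$ satisfy $L(t_*)\le h/4$, and put $\sigma_*=\sigma(t_*)$. Integrating,
\begin{equation}\label{eq:couple}
\int_0^{\sigma_*}\ell\,d\sigma+\|\uu(\sigma_*)-\w(t_*)\|^2\le4\int_0^\tau\bar\mu\min(L,L_0)\,dt.
\end{equation}
Now hold $\w(t_*)$ fixed and let $\sigma$ increase. As long as $\ell>h$,
\[
\frac{d}{d\sigma}\|\uu-\w(t_*)\|^2\le2\big(L(t_*)-\ell\big)\le-\ell.
\]
So $\int_0^\infty\ell\,\one[\ell>h]\,d\sigma$ is at most the left side of Eq.~\eqref{eq:couple}. Finally, $\ell^q\le h^{-1/a}\ell$ when $\ell>h$, and $\min(L,L_0)\le L_0^{1/a}L^q$. Hence
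\[
I(h)\le4(L_0/h)^{1/a}\int_0^\tau\bar\mu L^q\,dt,
\]
which completes the proof of Lemma~\ref{lem:key}. \qed

\subsection{Building problems in which order matters}

For the proof of Theorem~\ref{thm:lower} we set $\beta=\gamma=1$ and normalize mixtures by $\|\mathbf g\|_p=1$. Under a given mixture, the weights depend only on the practice $s=\int\nu\,dt$. All three examples use the following lemma.

\begin{lemma}\label{lem:recipe}
Suppose that $L_0\le4$ and that two conditions hold.
\begin{enumerate}
\item[(a)] Training task 1 and then task 2 at unit rate, for durations at most $C$, keeps $L\le C$. Afterwards, training both at a common rate $\nu$ gives $L\le C\exp(-\frac15\int\nu\,dt)$.
\item[(b)] Under every fixed mixture, the loss after practice $s\le S$ is at least $\underline\ell(s)$, where $\underline\ell$ is positive and nonincreasing.
\end{enumerate}
Put $W=\int_0^S\underline\ell^{\,q}ds$ and $T=W/\underline\ell(S)$. Then $G\ge cW$ and $\Lambda\le4/\underline\ell(S)$.
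\end{lemma}

\begin{proof}
After the two blocks, use $\nu=10/(1+t')$, where $t'$ is the time since they ended. Loss and effort are then integrable over all time, because $a>1$. For $a=\infty$, use $\nu=1/2$. In both cases $J_{\rm opt}\le C$ for every horizon.

A fixed mixture that reaches practice $S$ costs at least $W$, by Eq.~\eqref{eq:price}. One that does not reach it costs at least $T\underline\ell(S)=W$. So $J_{\rm fix}\ge W$, while $J_0\le4T$.
\end{proof}

Each example has two modules that learn at different speeds. One needs more of task 1 and the other needs more of task 2. A curriculum can satisfy both, but any fixed mixture fails one of them.

\subsubsection{Linear networks}\label{sec:linear}

Fix $m\ge1$ and rates $0<\lambda_1,\dots,\lambda_m\le\lambda_0$, where $\lambda_0\le1$ is an absolute constant chosen below. Module $k\in\{1,2\}$ has its own weights $x,z_1,\dots,z_m$. It contributes
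\begin{equation}\label{eq:module}
\frac{k}{2m}\sum_{j=1}^m\Big(x\pm(-1)^k\sqrt{m\lambda_j}\,z_j\Big)^2
\end{equation}
to $L_1$ with the upper sign, and to $L_2$ with the lower sign. Any further tasks have zero loss. Put $\xi_j=\sqrt{m/\lambda_j}\,z_j$, $\mu_+=\mu_1+\mu_2$ and $d_k=(-1)^k(\mu_2-\mu_1)$. The module has total loss $k(x^2+\frac1m\sum_j\lambda_j^2\xi_j^2)$, and Eq.~\eqref{eq:flow} reads
\begin{equation}\label{eq:linear}
\dot x=k\Big(-\mu_+x+\frac{d_k}{m}\sum_j\lambda_j\xi_j\Big),\qquad \dot\xi_j=k\big(d_kx-\mu_+\lambda_j\xi_j\big).
\end{equation}

The curriculum trains task 1 until time $\log(3/2)$ and task 2 until time $\log6$. We define the initial weights by solving Eq.~\eqref{eq:linear} backwards from the state $x=6^{-k}$, $\xi_j=0$ at time $\log6$. If all $\lambda_j$ in Eq.~\eqref{eq:linear} were zero, we would get $x(t)=e^{-kt}$ and
\[
\xi_j(0)=(-1)^k\big(1-2(2/3)^k+6^{-k}\big)=\begin{cases}1/6,&k=1,\\5/36,&k=2.\end{cases}
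\]
During the blocks, the coefficient matrix of Eq.~\eqref{eq:linear} has maximum-row-sum norm at most $4$. It differs from its value at $\lambda_j=0$ by at most $2\lambda_0$ in that norm. By Gr\"onwall's inequality, we can choose $\lambda_0$, independently of $m$, so that every coordinate stays within $1/72$ of this reference solution. Then
\begin{equation}\label{eq:init}
x(0)>0,\qquad \xi_j(0)\ge1/8,
\end{equation}
and $L\le4$ throughout the blocks. After the blocks, equal rates $\nu$ keep $\xi_j=0$ and give $\dot x=-2k\nu x$. So condition (a) holds.

Under any fixed mixture, one of the two modules has $d_k\ge0$. For that module, the off-diagonal coefficients in Eq.~\eqref{eq:linear} are nonnegative, so all coordinates stay nonnegative. As $k(g_1+g_2)\le4$, we have $d\xi_j/ds\ge-4\lambda_j\xi_j$. With $c_0=e^{-8}/64$, this gives
\begin{equation}\label{eq:stuck}
L\ge c_0\lambda_j^2/m\qquad\text{whenever }s\le1/\lambda_j.
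\end{equation}

For $a<2$, take $m=1$ and choose $\lambda_1$ so that $c_0\lambda_1^2=4/\bar\Lambda$. Apply Lemma~\ref{lem:recipe} with $\underline\ell=4/\bar\Lambda$ and $S=1/\lambda_1$. It gives $\Lambda\le\bar\Lambda$ and $G\ge c\bar\Lambda^{1/2-q}=c\bar\Lambda^{1/a-1/2}$. For $a>2$ the same problem will do, since $G\ge1$ always.

For $a=2$, take $\lambda_j=2^{-j}\lambda_0$ and $S=1/\lambda_m$, and let $\underline\ell(s)$ be the best bound provided by Eq.~\eqref{eq:stuck}. Each of the $m$ intervals $(1/(2\lambda_j),1/\lambda_j]$ contributes $\frac12\sqrt{c_0/m}$ to $W$. So $G\ge c\sqrt m$ and $\Lambda\le Cm4^m$. Choosing the largest $m$ with $Cm4^m\le\bar\Lambda$ proves part (i).

\subsubsection{A weight with two roles}

Take $m=1$ above, and write $\lambda=\lambda_1$ and $\xi=\xi_1$. Let $Q(\xi)=3\xi(1-6\xi)$. In module $k$, add to both $L_1$ and $L_2$ the squared error
\[
\tfrac k2\big(\lambda Q(\xi)\big)^2=\tfrac k2\big(3\sqrt\lambda\,z-18z^2\big)^2.
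\]
The outputs are now linear in $(x,z,z^2)$. The equation for $x$ is unchanged, and
\[
\dot\xi=k\big(d_kx-\mu_+\lambda\,[\xi+Q(\xi)Q'(\xi)]\big).
\]
Define the initial weights by the same backward construction. At $\lambda=0$ the equations are the same as before. By continuous dependence, we can fix a small absolute $\lambda>0$ for which Eq.~\eqref{eq:init} holds and $L\le4$ during the blocks. Since $Q(0)=0$, equal rates still preserve $\xi=0$, and condition (a) holds.

At $\xi=1/8$ we have $\xi+QQ'=1/8-9/64<0$. So, in a module with $d_k\ge0$, the flow never points out of the region $\{x\ge0,\ \xi\ge1/8\}$, and this region is invariant. Every fixed mixture therefore has $L\ge\lambda^2/64$ forever. Lemma~\ref{lem:recipe} applies with this constant bound and any $S$. It gives $\Lambda\le256/\lambda^2$, an absolute constant, and $G\ge cS$. This proves part (iii).

\subsubsection{Convex losses}

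Module $k\in\{1,2\}$ now has weights $x_k,z_{k1},z_{k2}$, all starting at zero. Let $\kappa_1=1$, $\kappa_2=1/20$ and $0<\lambda\le1$. Writing $(\cdot)_+$ for the positive part, define
\[
\Psi=\frac\lambda2\sum_{k=1}^2\Big(\frac25-z_{kk}\Big)_+^2,\qquad
L_i=\frac\Psi n+\sum_{k=1}^2\frac{\kappa_k}{2}(1-x_k-z_{ki})_+^2\quad(i=1,2),
\]
and $L_i=\Psi/n$ for $i\ge3$. These losses are convex and nonincreasing in every weight, and $L_0\le4$. Under any curriculum, all weights are nondecreasing, so every term of the loss is nonincreasing.

The curriculum trains task $k$ for time $1/\kappa_k$, first with $k=1$ and then with $k=2$. At the start of block $k$ we have $x_k\le1/20$. During the block, $\dot z_{kk}\ge\dot x_k=\kappa_k(1-x_k-z_{kk})_+$. Hence $x_k\le1/20+z_{kk}$, and so $\dot z_{kk}\ge\kappa_k(19/20-2z_{kk})$. By the end of the block,
\[
z_{kk}\ge\tfrac{19}{40}(1-e^{-2})>\tfrac25.
\]
Thus $\Psi=0$ after both blocks. At a common rate $\nu$, each remaining squared term decays at a relative rate of at least $4\kappa_k\nu\ge\nu/5$. So condition (a) holds.

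Given a fixed mixture, choose $k\in\{1,2\}$ with $g_k=\min(g_1,g_2)$, and let $k'$ be the other index. For $i=1,2$, put $v_i(s)=\kappa_kg_i\int_0^s(1-x_k-z_{ki})_+\,ds'$. Then
\[
x_k=v_1+v_2,\qquad z_{kk'}=v_{k'},\qquad z_{kk}=v_k+D,
\]
where $D\ge0$ is the displacement caused by $\Psi$. Whenever $v_k>v_{k'}$, we have $z_{kk}>z_{kk'}$ and hence $v_k'\le v_{k'}'$. Since both start at zero, $v_k\le v_{k'}$ at all times. It follows that $x_k+z_{kk}\ge3v_k$, so $v_k$ cannot exceed $1/3$.

The term $\Psi$ is trained with weight $\frac1n\sum_ig_i\le n^{-1/p}$, so $D\le\frac25\lambda n^{-1/p}s$. For $s\le S=n^{1/p}/(12\lambda)$, this gives $z_{kk}\le11/30$ and $L\ge\lambda/1800$. Choose $\lambda=7200/\bar\Lambda$. Lemma~\ref{lem:recipe} gives $\Lambda\le\bar\Lambda$ and $G\ge cn^{1/p}\lambda^{q-1}\ge cn^{1/p}\bar\Lambda^{1/a}$. This proves part (ii) and completes the proof of Theorem~\ref{thm:lower}. \qed

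\subsection{Discrete updates}

\begin{proof}[Proof of Proposition~\ref{prop:sgd}]
Fix a step, and write $f=f_t$ and $\tilde f=\sum_i\mu_{t,i}f_{t,i}$. The function $f$ lies below its tangent plane plus $\frac H2\|\cdot\|^2$. Minimizing this upper bound and using $f\ge0$ gives the standard inequality $\|\nabla f\|^2\le2Hf$. Since $\delta f-\tilde f$ is convex, $\tilde f$ has the same kind of upper bound with constant $\delta H$. So $\|\nabla\tilde f\|^2\le2\delta H\tilde f\le2\delta^2Hf$. The change in $\|\uu-\w\|^2$ over the step is
\begin{align*}
&4\delta\nabla f(\uu)^\top(\w-\uu)+2\nabla\tilde f(\w)^\top(\uu-\w)+\|2\delta\nabla f(\uu)-\nabla\tilde f(\w)\|^2\\
&\qquad\le4\delta\big(f(\w)-f(\uu)\big)+2\delta f(\uu)+16\delta^2Hf(\uu)+4\delta^2Hf(\w)\\
&\qquad\le\delta\Big(\tfrac{17}{4}f(\w)-f(\uu)\Big).
\end{align*}
The squared distance starts at zero and stays nonnegative, so summing over the steps proves the claim.
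\end{proof}

\end{document}
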